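# Fast Streaming Coresets for Regression with Matérn and Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression has coresets whose size is nearly linear in the effective dimension $s$. At constant regularization, known worst-case constructions spend $\Omega(s)$ time on each point. We remove this cost for Matérn kernels of every fixed smoothness $\nu$, on arbitrary points in any dimension $d$.

For $\nu\le1$, which covers the Laplace kernel and ReLU neural tangent kernels with biases on the sphere, our one-pass algorithm keeps $\tilde O(s/\varepsilon^2)$ points. Its update time is nearly linear in the number of nonzeros of the arriving point. For $\nu>1$ and ridge parameter $\lambda=\Omega(1)$, we obtain the same coreset size in total time $\tilde O(\mathrm{nnz}(X)+s\cdot\mathrm{poly}(d/\varepsilon))$.

When $\lambda$ may be polynomially small, there is a threshold. Up to an additive $\mathrm{poly}(s,d,1/\varepsilon)$ term, time $\tilde O(d^{1+\delta})$ per point is achievable for $\nu\le3$ and every $\delta>0$. For $\nu>3$, time $d^{3/2-o(1)}$ per point is necessary under the hyperclique hypothesis. We also obtain coresets for rank-$k$ kernel PCA with amortized update time independent of $k$, given a crude lower bound on the optimum. The main ingredient is a structural theorem: the effective dimension is almost additive along a random space-filling curve.

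## 1 Introduction

A coreset is a small weighted subset of the data on which every candidate solution has nearly its true cost. A streaming algorithm for coresets should ideally store little more than the coreset, and spend little more time on a point than it takes to read it.

Anonymous (2026) and Cohen-Addad et al. (2025) ask when both goals can be met. They treat Euclidean clustering and problems on explicit matrices by placing a cheap, inaccurate filter in front of an accurate sampler. For clustering, their results separate Euclidean space from general metrics, where $\Omega(k)$ time per point is unavoidable.

Kernel methods face a similar obstacle. Let $\kappa$ be a kernel with Hilbert space $\mathcal H$ and feature map $\phi$. Given $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$ and $\lambda>0$, define
$$F_w(f,a)=\sum_{i=1}^n w_i\,(f(x_i)-ay_i)^2+\lambda\|f\|_{\mathcal H}^2,$$
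and write $F$ for the case of unit weights. *Kernel ridge regression* minimizes $F(f,1)$. Nonnegative weights $w$ form an *$\varepsilon$-coreset* if $F_w\in(1\pm\varepsilon)F$ for all $f\in\mathcal H$ and $a\in\mathbb R$. The case $a=0$ is a regularized subspace embedding. The size of a coreset is its number of nonzero weights.

Let $K$ be the kernel matrix and let $s=1+\mathrm{tr}\,K(K+\lambda I)^{-1}$ be the *effective dimension*. Sampling by ridge leverage scores gives coresets of size $\tilde O(s/\varepsilon^2)$. However, estimating one score involves comparing the point with about $s$ others. The filter used for explicit matrices does not help, because its random test vector is now a combination of $s$ kernel functions. This leaves the following question.

*Can kernel methods on worst-case, high-dimensional data be summarized in input-sparsity time, with no factor of $s$ in the cost per point?*

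### 1.1 Our Contributions

We answer this question for kernels of finite smoothness.

**Definition 1.1.** A *mixture of order $\nu>0$* is a kernel $\kappa_0(x,x')=\mathbb E\,e^{-T\|x-x'\|^2}$, where $T>0$ has a density between $u^{-\nu-1}/A$ and $Au^{-\nu-1}$ at every $u\ge1$. A kernel $\kappa$ on a subset of $\mathbb R^d$ has *order $\nu$* if $\kappa_0/A\preceq\kappa\preceq A\kappa_0$ there, for some such mixture.

The Matérn kernel of smoothness $\nu$ has order $\nu$. The Laplace kernel $e^{-\|x-x'\|}$ has order $1/2$. So do the neural tangent kernels (NTKs) of fixed-depth ReLU networks with biases, restricted to the unit sphere. In these examples $A$ is independent of $d$ (Appendix A). Any bandwidth can be absorbed by rescaling the data.

Throughout, $\nu$ and $A$ are constants, $q=\lceil\nu\rceil-1$, and $\varepsilon\in(0,1/2]$. Labels are integers of magnitude at most $\Delta$. The algorithms know $n$ but not $s$. The notation $\tilde O$ hides powers of $L=\log(nd\Delta(1+1/\lambda)/\varepsilon)$, and $\mathrm{nnz}(x)$ is one plus the number of nonzeros of $x$. We count exact arithmetic operations, including rounding to a grid. A word holds one number, a kernel evaluation costs $O(d)$, and we omit $\tilde O(d)$ time for initialization.

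**Kernel ridge regression.** Our main result is the following.

**Theorem 1.2.** *For every kernel of order $\nu$ and every $\lambda>0$, there is a one-pass insertion-only algorithm that, with probability $0.99$, outputs an $\varepsilon$-coreset of size $\tilde O(s/\varepsilon^2)$ within the following bounds.*

*(a) If $\nu\le1$, it uses $\tilde O(ds/\varepsilon^2)$ words and $\tilde O(\mathrm{nnz}(x))$ worst-case time for each point $x$.*

*(b) If $\nu>1$, it uses $\tilde O(ds/\varepsilon^2+d^{2q}/\varepsilon^4)$ words and total time*
$$\tilde O\Big(\mathrm{nnz}(X)+\min\Big\{s\,(1+\lambda^{1-\nu})\,(d^{2q}/\varepsilon^6)^{\nu},\ \ n\,d^{2q}/\varepsilon^4\Big\}\Big).$$

Our objective is not divided by $n$, so $\lambda=\Omega(1)$ means regularization $\Omega(1/n)$ per sample. This includes Gaussian process regression with a fixed noise level. In that regime, *every* Matérn kernel is handled in time $\tilde O(\mathrm{nnz}(X)+s\cdot\mathrm{poly}(d/\varepsilon))$. If $d/\varepsilon=n^{o(1)}$ and $\Delta,1/\lambda\le\mathrm{poly}(n)$, the time is $n^{1+o(1)}$ however large $s$ is.

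Minimizing over the coreset gives a $(1+O(\varepsilon))$-approximate regressor. For $\nu\le1$ and constant $\varepsilon$, the whole computation takes $\tilde O(\mathrm{nnz}(X)+ds^2+s^\omega)$ time, where $\omega$ is the matrix multiplication exponent. To our knowledge this is new even offline.

| Algorithm | Kernels | One pass | Time per point |
|---|---|---|---|
| Musco & Musco (2017) | all | no | $\tilde O(ds+s^2)$ |
| Calandriello et al. (2017) | all | yes | $\tilde O(ds+\mathrm{poly}(s))$ |
| Rudi et al. (2018) | bounded | no | $\tilde O(\min(1,1/\lambda)(ds+s^2))$ |
| Theorem 1.2(a) | $\nu\le1$ | yes | $\tilde O(\mathrm{nnz}(x))$ |
| Theorem 1.2(b), $\lambda=\Omega(1)$ | $\nu>1$ | yes | $\tilde O(\mathrm{nnz}(x)+\frac sn\,\mathrm{poly}(d))$ |

Figure 1: Amortized cost of sampling $\tilde O(s)$ points at constant accuracy.

For arbitrary kernels accessed through their entries, Fernandez et al. (2019) prove that a related form of approximate regression needs $\Omega(ns)$ queries. The embeddings of Woodruff & Zandieh (2020; 2022) use the structure of specific kernels, but output about $s$ numbers per point. Dereziński et al. (2024) solve the full system to high accuracy in $\tilde O(n^2+s^\omega)$ time, given $K$. Closest in aim, Chen & Yang (2021) approximate Matérn leverage scores in nearly linear time, assuming independent samples from a regular density in fixed dimension. We assume nothing about the points.

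**A threshold at smoothness three.** The dependence on $\lambda$ in Theorem 1.2(b) reflects a real obstruction. The *hyperclique hypothesis* (Lincoln et al., 2018) states that, for all $h\ge4$ and $\delta>0$, no randomized word-RAM algorithm detects $h$-cliques in $N$-vertex 3-uniform hypergraphs in $O(N^{h-\delta})$ time.

**Theorem 1.3.** *Fix a kernel of order $\nu$ on $\mathbb R^d$ and a constant $\delta>0$.*

*(a) If $\nu\le3$, then for every $\lambda>0$ a one-pass algorithm outputs an $\varepsilon$-coreset of size $\tilde O(s/\varepsilon^2)$ with probability $0.99$. It uses $\tilde O(s\cdot\mathrm{poly}(d/\varepsilon))$ words and $\tilde O(nd^{1+\delta}+s\cdot\mathrm{poly}(d/\varepsilon))$ time. For $\nu\le2$, the term $nd^{1+\delta}$ improves to $\mathrm{nnz}(X)$.*

*(b) If $\nu>3$, there is a constant $C_\nu$ with the following property. Under the hyperclique hypothesis, no word-RAM algorithm, even offline, computes $\frac12$-coresets of size $\tilde O(\mathrm{poly}(sd))$ in time $\tilde O(nd^{3/2-\delta}+\mathrm{poly}(sd))$ for all $\lambda\ge n^{-C_\nu}$.*

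Thus the three standard Matérn kernels, with $\nu=\frac12,\frac32,\frac52$, are on the easy side, and the next one is on the hard side.

**Projection-cost preservation.** Kernel PCA minimizes $\mathrm{cost}(P)=\sum_i\|\phi(x_i)-P\phi(x_i)\|^2$ over orthogonal projections $P$ of rank at most $k$. Let $\mathrm{OPT}$ be the minimum.

**Theorem 1.4.** *Fix a kernel of order $\nu$. Suppose we are given $\lambda_0\in(0,\mathrm{OPT}/k]$, which replaces $\lambda$ in $L$. With probability $0.99$, a one-pass algorithm outputs $\tilde O(k/\varepsilon^2)$ weighted points that preserve every $\mathrm{cost}(P)$ within $1\pm\varepsilon$. For $\nu\le1$ it uses $\tilde O(dk/\varepsilon^2)$ words and $\tilde O(\mathrm{nnz}(X))$ total time. For $\nu>1$ it uses $\tilde O(dk/\varepsilon^2+d^{2q}/\varepsilon^4)$ words and $\tilde O(nd^{2q}/\varepsilon^4)$ total time.*

We have not optimized the polylogarithmic factors or analyzed finite precision. The Gaussian kernel has no finite order and is not covered.

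## 2 Framework for Fast Streaming Kernel Coresets

We use the division into crude and refined sampling from Anonymous (2026). For kernels, both stages must avoid scanning the current coreset.

> 1. Hash each point into a random hierarchy of cells.
> 2. *Crude sampling.* Bound the importance of the point using a few counters in one of its cells, and sample accordingly.
> 3. *Refined sampling.* Sort the survivors along the hierarchy, and resample each using only a short block of its neighbors.

Figure 2: Outline of the algorithm. Step 3 is needed only for $\nu>1$.

**The hierarchy.** Draw a Gaussian projection $G$ to $t=O(L)$ dimensions. With high probability $G$ is *good*, meaning that it preserves all distances among the points within a factor of two. For $\ell=0,\dots,J$, partition $\mathbb R^t$ by the grid of side $2^{-\ell}/(2\sqrt t)$, using one uniformly random shift for all levels. We choose $J=O(L)$ so that $n4^{-\nu J}\le\lambda$.

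A *level-$\ell$ cell* is the set of data points projected into one cube of this grid. Its *scale* is $R=2^{-\ell}$, which bounds its diameter when $G$ is good. We add a root containing all points and give it scale $1$. The individual points are the leaves, and we call their depth-first order the *curve order*.

**Sampling by coin tosses.** All $n$ items, including those yet to arrive, start with weight $1$. To *toss* an item is to replace $w_i$ by $0$ or $2w_i$, using a fair coin. The *sensitivity* of item $i$ is
$$\tau_i=\sup_{f,a}\frac{(f(x_i)-ay_i)^2}{F(f,a)}.$$
Set $\eta=c\varepsilon^2/L$ for a small constant $c$, and call a toss *safe* if $w_i\tau_i\le\eta$. The following is a form of the resparsification theorem of Kyng et al. (2017).

**Lemma 2.1.** *Under any adaptive sequence of safe tosses, with high probability $w$ is an $\varepsilon$-coreset at all times.*

It remains to find safe tosses quickly.

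## 3 Kernel Ridge Regression

For $M\succeq0$, write $\mathrm{ed}(M)=\mathrm{tr}\,M(M+\lambda I)^{-1}$. For a weighted set $U$, let $K_U$ have entries $\sqrt{w_iw_j}\,\kappa(x_i,x_j)$. Let $D=\binom{d+q}{q}$, which equals $1$ when $\nu\le1$.

### 3.1 Refined Sampling Along a Space-Filling Curve

A leverage score computed within a subset overestimates the true score. The scores within a subset $I$ sum to $\mathrm{ed}(K_I)$. For a general kernel, cutting the data into $g$ pieces can multiply the total by $g$. Our structural theorem shows that, along the curve, each cut has only an additive cost.

**Theorem 3.1.** *Let $S$ have at most $n$ points and total weight $O(n)$, and let the kernel have order $\nu$. With probability at least $1/2$, every partition of $S$ into intervals $I_1,\dots,I_g$ of the curve order satisfies*
$$\sum_{j=1}^g\mathrm{ed}(K_{I_j})\le O(L^{4\nu+7})\,(1+\mathrm{ed}(K_S))+O(L^2)\,gD.$$

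The hidden constants do not depend on $d$. The proof splits the kernel at each scale. The short-range part is nearly additive over cells. On a single cell, the long-range part contributes about $D$ dimensions beyond what the short-range part already accounts for.

Conditioning on a few neighbors in an ordering goes back to Vecchia (1988). Sums of local effective dimensions appear in partition-based regression, where Carratino et al. (2021) bound them through data-dependent angles between subspaces.

> **Algorithm 1: REDUCE**
>
> Keep a weighted set $S$ and a capacity $m$, initially $\Theta(L/\eta)$. Let $b=\Theta(L^2D/\eta)$. Both $m$ and $b$ are powers of two. Add each received item to $S$, and while $|S|=m$:
> 1. Draw a fresh hierarchy and cut $S$, in curve order, into blocks of $\min(m,b)$ items.
> 2. For each item $i$, with block $I$, compute
> $$\sigma_i=\sup_{f,a}\frac{w_i(f(x_i)-ay_i)^2}{\sum_{j\in I}w_j(f(x_j)-ay_j)^2+\lambda\|f\|^2}.$$
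> Call $i$ *light* if $\sigma_i\le\eta/2$.
> 3. If at least half the items are light, toss each light item once and delete those of weight zero. Otherwise retry, and after $\Theta(L)$ consecutive failures double $m$.

**Lemma 3.2.** *With probability $0.997$, REDUCE stores $\tilde O(s/\varepsilon^2)$ items at all times. It uses $O(b^2)$ further words and $\tilde O(bd+b^2)$ amortized time per received item.*

### 3.2 Crude Sampling in Input-Sparsity Time

On a small enough group of nearby points, every $f\in\mathcal H$ is constant up to an error that the regularizer pays for. Sensitivities in such a group are controlled by a regression with two columns, the constant and the label. We form groups using the random opening rule from online facility location (Meyerson, 2001). The filter never evaluates the kernel.

> **Algorithm 2: FILTER**
>
> Draw one hierarchy. Initially only the root is *open*. Let $\pi(R)=\min(1,R^{2\nu}/\lambda)$ and $\beta=\min(\nu,1)$. When $(x_i,y_i)$ arrives:
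> 1. Open each cell containing $x_i$ independently with probability $\pi(R)$, where $R$ is its scale.
> 2. Find the deepest open cell containing $x_i$, and let $R_i$ be its scale. Add $i$ to that cell's current *group*, first starting a new group if the current one has $\lceil\lambda/R_i^{2\beta}\rceil$ members.
> 3. Let $h_i$ be the leverage score of the row $(1,y_i)$ among the rows $(1,y_j)$ now in the group. Set $\hat\tau_i=CLh_i$ for a large constant $C$.
> 4. Toss $i$ while $0<w_i\hat\tau_i\le\eta$. Pass it on if $w_i>0$.

Let $\Psi$ be the number of open cells plus $\sum_i\pi(R_i)$. This quantity resembles a facility location cost for $(k,z)$-clustering with $z=2\nu$. It is bounded by the effective dimension.

**Lemma 3.3.** *With probability $0.999$, $\Psi=\tilde O(s)$.*

For $\nu\le1$ there are at most $\Psi$ groups, so the filter alone gives Theorem 1.2(a). For larger $\nu$ we feed its output to REDUCE.

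### 3.3 Small Regularization

When $\lambda$ is tiny, we replace the constant by a polynomial of degree $q$. The filter must then evaluate a few such polynomials on many points. This takes linear time for $q=1$, and almost linear time for $q=2$ by rectangular matrix multiplication. For $q\ge3$, a coreset reveals whether a given cubic vanishes on all the data, which suffices to detect hypercliques. This explains the threshold in Theorem 1.3.

## 4 Projection-Cost Preserving Sketches

As in Cohen et al. (2017), the appropriate ridge parameter for rank $k$ is $\lambda_*=\mathrm{OPT}/k$, for which $\mathrm{ed}(K)\le2k$. We do not know $\lambda_*$, but running out of a budget of $\tilde O(k)$ is evidence that our guess is too small. We therefore set all labels to zero, start at $\lambda=\lambda_0$, and double $\lambda$ whenever this happens. Appendix G gives the details.

## A Preliminaries

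We write $\circ$ for the entrywise product. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**Fact A.1.** *The function $\mathrm{ed}$ is monotone and concave on positive semidefinite matrices, and satisfies:*

1. $\mathrm{ed}(M+M')\le\mathrm{ed}(M)+\mathrm{ed}(M')$, *and* $\mathrm{ed}(cM)\le c\,\mathrm{ed}(M)$ *for* $c\ge1$.
2. $\frac12\min(1,\mathrm{tr}M/\lambda)\le\mathrm{ed}(M)\le\min(\mathrm{rank}\,M,\ \mathrm{tr}M/\lambda)$.
3. $\mathrm{ed}(BMB^\top)\le\mathrm{ed}(M)$ *if* $\|B\|\le1$.
4. $\mathrm{ed}(M)\le\mathrm{ed}(M\circ\Gamma)$ *for every correlation matrix* $\Gamma$.

Items 1–3 are standard. Item 4 holds because the spectrum of $M$ majorizes that of $M\circ\Gamma$ (Bapat & Sunder, 1985) and $z/(z+\lambda)$ is concave. Taking $\Gamma$ to consist of all-ones diagonal blocks shows that $\mathrm{ed}$ is subadditive over any partition of the points.

We use two inequalities for symmetric matrices of dimension at most $n$ (Tropp, 2011; 2012).

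- *Matrix Chernoff.* Suppose the $Z_i\succeq0$ are independent, $\|Z_i\|\le r$, and $\|\sum\mathbb EZ_i\|\le\mu$. Then $\Pr[\|\sum Z_i\|>2\mu]\le ne^{-\mu/(3r)}$.
- *Matrix Freedman.* Suppose a martingale starts at $0$ and has increments of norm at most $r$. The probability that its norm ever reaches $\varepsilon$, while its predictable quadratic variation has norm at most $v$, is at most $2n\exp(-\varepsilon^2/(2v+2r\varepsilon/3))$.

**Examples.** The Matérn kernel is the mixture with density $4^{-\nu}u^{-\nu-1}e^{-1/(4u)}/\Gamma(\nu)$, and $\nu=1/2$ gives the Laplace kernel.

On the unit sphere, a mixture of order $\nu$ equals $\sum_jc_j\langle x,x'\rangle^j$ with $c_j=\mathbb E[e^{-2T}(2T)^j/j!]=\Theta((j+1)^{-\nu-1})$. Hence every dot-product kernel with coefficients of this size has order $\nu$, uniformly in $d$. For a ReLU NTK with bias scale $\beta_0>0$, Chen & Xu (2021) bound the coefficients by $O(j^{-3/2})$. The matching lower bound comes from the first-layer term $(u+\beta_0^2)(\frac12+\frac1\pi\arcsin u)$, since each later layer retains at least half of every coefficient.

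**Reduction to mixtures.** Replacing $\kappa$ by $\kappa_0$ changes effective dimensions and Hilbert space norms by constant factors. We therefore prove the structural statements for mixtures.

Let $R=2^{-\ell}$ with $0\le\ell=O(L)$, and let $\theta=TR^2$. Integrating the density bounds gives, for integers $0\le j\le q$,
$$\Pr[\theta\ge1]=\Theta(R^{2\nu}),\qquad \mathbb E\min(\theta^j,\theta^{j+1})=O(L)\,R^{2\min(\nu,\,j+1)}.\tag{1}$$
We write $K^{(\ell)}$ for the weighted matrix of the *short-range kernel* $\mathbb E[e^{-T\|x-x'\|^2};\,T\ge4^\ell]$.

## B Framework for Fast Streaming Kernel Coresets

**Lemma B.1.** *Let $u_1,\dots,u_n$ be fixed vectors with $\sum u_iu_i^\top\preceq I$. Suppose items are tossed adaptively, but only when $w_i\|u_i\|^2\le\eta$. With high probability, $\|\sum(w_i-1)u_iu_i^\top\|\le\varepsilon$ at all times.*

*Proof.* We follow Kyng et al. (2017). The sum is a martingale with increments of norm at most $\eta$. Give each item its own sequence of coins, and let $g_i$ be the largest weight that this sequence would allow it to reach. Then $\Pr[g_i\ge2^j]=2^{-j}$. Whatever the strategy, the quadratic variation is dominated by $\sum_iZ_i$, where
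$$Z_i=\sum_{j\ge0:\ 2^j\le\min(g_i,\ \eta/\|u_i\|^2)}4^j\|u_i\|^2\,u_iu_i^\top.$$
The $Z_i$ are independent, with $\|Z_i\|\le2\eta^2$ and $\mathbb EZ_i\preceq2\eta\,u_iu_i^\top$. By matrix Chernoff, $\|\sum Z_i\|\le4\eta$ with high probability. Now apply matrix Freedman with $r=\eta$ and $v=4\eta$. □

*Proof of Lemma 2.1.* It suffices to consider $f$ in the span of the $\phi(x_i)$. If all labels vanish, drop the coordinate $a$. Choose coordinates in which $F$ is the squared Euclidean norm, and let $u_i$ represent the functional $f(x_i)-ay_i$. Then $\|u_i\|^2=\tau_i$, and Lemma B.1 applies. □

**Lemma B.2.** *Fix $\lambda$. Under any sequence of tosses, with probability $0.998$ the following holds at all times: the total weight is at most $1000n$, and $\mathrm{ed}(K_S)\le1000s$ for every subset $S$.*

*Proof.* The vector $w$ is a martingale. By concavity, $\mathrm{ed}(\sum_iw_i\phi(x_i)\phi(x_i)^\top)$ is a nonnegative supermartingale. It starts below $s$ and dominates $\mathrm{ed}(K_S)$. Apply the maximal inequality for nonnegative supermartingales to it and to $\sum_iw_i$. □

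## C Kernel Ridge Regression I: Structural Properties

Fix a weighted set $S$ as in Theorem 3.1. We first show that the short-range kernel is nearly additive over cells. Put $\ell'=\max(\ell-1,0)$ and
$$Y_\ell=\sum_{Q\text{ at level }\ell}\mathrm{ed}\big(K^{(\ell')}_Q\big).$$

**Lemma C.1.** *For good $G$, the expectation of $Y_\ell$ over the shift is $O(L^{4\nu+4})(1+\mathrm{ed}(K_S))$.*

*Proof.* Let $\rho=2^{-\ell}/(8t^{3/2})$. The data points within distance $\rho$ of a point $x$ project into a cube around $Gx$ whose side is $1/t$ times the grid side. They therefore meet at most $(1+1/t)^t\le e$ cells in expectation.

*Step 1: a matrix of range $\rho$.* We taper the kernel, as is done in spatial statistics (Furrer et al., 2006). Let $u_0=CL/\rho^2=O(L^4)\,4^\ell$, let $\Gamma$ have entries $e^{-u_0\|x-x'\|^2}$, and set $W=K^{(\ell')}_S\circ\Gamma$.

This shifts the mixing density by $u_0$. For $u\ge4^{\ell'}$, the density at $u$ is at most $A^2(1+u_0/4^{\ell'})^{\nu+1}$ times the density at $u+u_0$. Hence $W\preceq O(L^{4\nu+4})K_S$.

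The entries of $W$ between points at distance more than $\rho$ have Frobenius norm $O(n)e^{-CL}\le\lambda/n$. Delete them and add $(\lambda/n)I$ to obtain $W'$. Then $W\preceq W'\preceq W+(2\lambda/n)I$. By Fact A.1,
$$\mathrm{ed}(W')\le O(L^{4\nu+4})\,\mathrm{ed}(K_S)+2,\qquad \mathrm{ed}\big(K^{(\ell')}_Q\big)\le\mathrm{ed}(W'_Q).$$

*Step 2: charging a cell to its neighborhood.* Let $B=W'+\lambda I$ and $M=I-\lambda B^{-1}\succeq0$, so that $\mathrm{tr}M=\mathrm{ed}(W')$. Let $Q^+$ be the set of points within distance $\rho$ of $Q$. We claim that
$$\mathrm{ed}(W'_Q)\le\sum_{x\in Q^+}M_{xx}.\tag{2}$$
If $c\ne0$ is supported on $Q$, then $v=Bc$ is supported on $Q^+$. By Cauchy–Schwarz,
$$\frac{v^\top Mv}{v^\top v}=1-\lambda\frac{c^\top Bc}{c^\top B^2c}\ge1-\lambda\frac{c^\top c}{c^\top Bc}.$$
Let $\mu_j$ be the $j$-th largest eigenvalue of $W'_Q$. On the span of its top $j$ eigenvectors, the right side is at least $\mu_j/(\mu_j+\lambda)$. Since $B$ is injective, the Courant–Fischer theorem gives the same lower bound for the $j$-th eigenvalue of the principal submatrix $M_{Q^+}$. Summing over $j$ proves (2).

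*Step 3: summing over cells.* The matrix $M$ does not depend on the shift, and each point lies in at most $e$ of the sets $Q^+$ in expectation. Thus $\mathbb EY_\ell\le e\,\mathrm{tr}M$. □

Next we bound the long-range part.

**Lemma C.2.** *Every $U\subseteq S$ satisfies $\mathrm{ed}(K_U)=O(\mathrm{ed}(K_U^{(0)}))$. If $U$ has diameter at most $R=2^{-\ell}$, where $0\le\ell=O(L)$, then*
$$\mathrm{ed}(K_U)\le O(L)\,D+O(L^2)\,\mathrm{ed}\big(K_U^{(\ell)}\big).$$

*Proof.* For the first claim, multiply $K_U-K_U^{(0)}$ entrywise by the correlation matrix $\int_1^2e^{-u\|x-x'\|^2}du$. The result is a mixture whose density is at most $1$ and is supported on $[1,3]$. It is therefore dominated by $O(1)K_U^{(0)}$, and Fact A.1 gives the claim.

For the second claim, translate a point of $U$ to the origin. Put $z=x/R$ and $\theta=TR^2$, so that $\|z\|\le1$. All matrices below, except the multipliers $\Phi$ and $\Gamma$, carry the weights $\sqrt{w_iw_j}$. The long-range part is
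$$K_U-K_U^{(\ell)}=\mathbb E\big[e^{-\theta\|z\|^2}e^{-\theta\|z'\|^2}e^{2\theta\langle z,z'\rangle};\ \theta<1\big].$$
Define
$$\Phi=\sum_{i\ge0}\frac{\|z\|^{2i}\|z'\|^{2i}}{i!},\qquad P=\sum_{j\le q}\frac{(2\langle z,z'\rangle)^j}{j!},\qquad H=e^{2\langle z,z'\rangle}.$$
For a vector $c$, let $m_i=\sum_zc_z\|z\|^{2i}$. For $\theta<1$, Cauchy–Schwarz gives
$$\Big(\sum_zc_ze^{-\theta\|z\|^2}\Big)^2=\Big(\sum_i\frac{(-\theta)^im_i}{i!}\Big)^2\le e\sum_i\frac{m_i^2}{i!}=e\,c^\top\Phi c.$$
Comparing power series shows that $e^{2\theta\langle z,z'\rangle}\preceq P+\theta^{q+1}H$. By the Schur product theorem,
$$K_U-K_U^{(\ell)}\preceq e\,\Phi\circ M,\qquad M=P+\alpha H,\qquad \alpha=\mathbb E[\theta^{q+1};\,\theta<1].$$
By (1), $\alpha=O(L)R^{2\nu}$.

The matrix $\Phi\circ M$ equals $\sum_iE_iME_i/i!$ for diagonal contractions $E_i$. Since $\mathrm{tr}M=O(n)$, the terms beyond the first $O(L)$ have total trace at most $\lambda$. Since also $\mathrm{rank}\,P\le D$,
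$$\mathrm{ed}(\Phi\circ M)\le O(L)\,\mathrm{ed}(M)+1\le O(L)\big(D+\mathrm{ed}(\alpha H)\big).$$

Finally, let $H_0=e^{-\|z-z'\|^2}$ and $p=\Pr[\theta\ge1]=\Theta(R^{2\nu})$. The matrix $H$ is obtained from $H_0$ by scaling rows and columns by factors of at most $e$. Hence $\mathrm{ed}(\alpha H)\le O(L)\,\mathrm{ed}(pH_0)$. Moreover $K_U^{(\ell)}=pH_0\circ\Gamma$ for the correlation matrix $\Gamma=\mathbb E[e^{-(\theta-1)\|z-z'\|^2}\mid\theta\ge1]$. By Fact A.1(4), $\mathrm{ed}(pH_0)\le\mathrm{ed}(K_U^{(\ell)})$. □

*Proof of Theorem 3.1.* Decompose each interval into maximal subtrees below the root, and collect subtrees with the same parent. At most two parents occur at each depth. So each interval splits into $O(L)$ sets $U$, each a union of children of one node. By subadditivity, it suffices to sum $\mathrm{ed}(K_U)$ over these $O(gL)$ sets.

Apply Lemma C.2 to each $U$, using the first claim if the parent is the root and the second claim otherwise. Then split the short-range term over the children in $U$. A cell occurs as a child in at most one $U$, so the children at level $\ell$ contribute $O(L^2)Y_\ell$ in total. Children that are single points contribute at most $O(L^2)\,\mathrm{tr}K_S^{(J)}/\lambda=O(L^2)$. Therefore
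$$\sum_j\mathrm{ed}(K_{I_j})\le O(L^2)\Big(gD+1+\sum_{\ell=0}^JY_\ell\Big).$$
The last sum does not depend on the partition. Lemma C.1 and Markov's inequality complete the proof. □

## D Kernel Ridge Regression II: Refined Sampling

For a block $I$, let $M=K_I(K_I+\lambda I)^{-1}$, $\bar y_i=\sqrt{w_i}\,y_i$, and $r=(I-M)\bar y$. Then
$$\sigma_i=M_{ii}+\frac{r_i^2}{\bar y^\top r},$$
where the second term is zero if $\bar y=0$. To see this, add a penalty $\lambda a^2/\gamma$ to the denominator that defines $\sigma_i$. This gives the ridge leverage scores of $K_I+\gamma\bar y\bar y^\top$. Apply the Sherman–Morrison formula and let $\gamma\to\infty$.

Since $0\preceq I-M\preceq I$, we have $\sum_{i\in I}\sigma_i\le\mathrm{ed}(K_I)+1$. Computing the scores takes $O(bd+b^2)$ time per item and $O(b^2)$ words.

*Proof of Lemma 3.2.* Consider an attempt made while the bounds of Lemma B.2 hold. With probability at least $1/2$ over its fresh hierarchy,
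$$\sum_{i\in S}\sigma_i\le\tilde O(s)+O(L^2D)\,m/b.$$
This follows from Theorem 3.1 if $m>b$, and is immediate if there is one block. At most $(2/\eta)\sum_i\sigma_i$ items are not light. By the choice of $b$, this number is at most $\tilde O(s/\eta)+m/4$.

Once $m$ exceeds a threshold of size $\tilde O(s/\eta)$, each attempt therefore succeeds with probability at least $1/2$. With high probability, $m$ never doubles again.

A successful attempt deletes at least $m/8$ items with high probability. The capacities at which doublings occur form a geometric sequence. Hence the sum of $m$ over all attempts is $O(L)$ times the number of items received, which gives the time bound. □

**Safety.** Suppose the current weights form an $\varepsilon$-coreset. The denominator in $\sigma_i$ is then at most $F_w\le\frac32F$. So a light item has $w_i\tau_i\le\frac32\sigma_i\le\eta$, and tossing it is safe.

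Now stop the process just before its first unsafe toss. By Lemma 2.1, with high probability the stopped process is a coreset at all times, so that toss cannot be made by REDUCE. It follows that the output is a coreset with high probability, provided the filter's tosses are safe.

## E Kernel Ridge Regression III: Crude Sampling

**Lemma E.1.** *Let $G$ be good, let $0\le j\le q$, and put $\beta=\min(\nu,j+1)$. Consider $m$ items in one cell of scale $R$, where $m\le\lceil\lambda/R^{2\beta}\rceil$. Let $V$ be the matrix whose row for item $i$ lists $y_i$ and all monomials of degree at most $j$ in $x_i$. If $h_i$ is the leverage score of that row, then $\tau_i=O(L)h_i$.*

*Proof.* We first show that for each $f\in\mathcal H$ there is a polynomial $p$ of degree at most $j$ such that, on the cell,
$$|f(x)-p(x)|^2\le O(L)R^{2\beta}\|f\|^2.\tag{3}$$
For the root, take $p=0$. Otherwise, translate a point of the cell to the origin. Write $f(x)=\mathbb E[g(\zeta)e^{\mathrm i\langle\zeta,x\rangle}]$, where $\zeta\sim\sqrt{2T}\,\mathcal N(0,I)$ and $\mathbb E|g|^2=\|f\|^2$. Define $p$ by replacing the exponential with its Taylor polynomial of degree $j$ and taking the real part. The expectation exists because $j<\nu$.

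The Taylor remainder at $\xi=\langle\zeta,x\rangle$ is at most $2\min(|\xi|^j,|\xi|^{j+1})$. Given $T$, the variable $\xi$ is Gaussian with variance at most $2TR^2$. Cauchy–Schwarz and (1) now give (3).

If $m=1$, then $\tau_i\le1=h_i$. Otherwise $mR^{2\beta}\le2\lambda$. By (3), the residual vector $r=(f(x_i)-ay_i)_i$ on the $m$ items can be written as $v+\xi'$, where $v$ is in the column span of $V$ and $|\xi'_i|^2\le O(L)\lambda\|f\|^2/m$. Since $V$ has a constant column, $h_i\ge1/m$. Thus
$$|r_i|\le\sqrt{h_i}\,(\|r\|+\|\xi'\|)+|\xi'_i|\le\sqrt{h_i}\,\big(\|r\|+O(\sqrt{L\lambda})\|f\|\big).$$
Squaring gives $r_i^2\le O(L)h_iF(f,a)$. □

*Proof of Lemma 3.3.* Fix a good $G$. Write $\pi_\ell=\pi(2^{-\ell})$ and $Z_\ell=\sum_Q\min(1,|Q|\pi_\ell)$, where the sum is over the level-$\ell$ cells of the whole input. By (1), $\mathrm{tr}K_Q^{(\ell')}=\Omega(|Q|4^{-\nu\ell})$. Fact A.1(2) then gives $Z_\ell=O(Y_\ell)$.

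Fix the shift as well. In expectation, at most $Z_\ell$ cells of level $\ell$ are opened. A point assigned to level $\ell-1$, or to the root when $\ell=0$, finds its level-$\ell$ cell $Q$ closed. For each $Q$, this happens at most $\min(|Q|,1/\pi_\ell)$ times in expectation. Each such point adds at most $4^\nu\pi_\ell$ to $\Psi$, for an expected total of $O(Z_\ell)$. Points assigned to level $J$ add at most $n\pi_J\le1$.

By Lemma C.1, $\mathbb E\Psi=O(1+\sum_\ell\mathbb EY_\ell)=\tilde O(s)$. Apply Markov's inequality. □

*Proof of Theorem 1.2.* Apply Lemma E.1 with $j=0$ to each group as it stands when an item arrives. This gives $\hat\tau_i\ge\tau_i$, so all tosses of FILTER are safe. Correctness follows from Lemma 2.1 and Appendix D.

An open cell stores the size, label sum, and sum of squared labels of its current group. These numbers determine $h_i$. Keeping the open cells in a balanced search tree gives $\tilde O(\mathrm{nnz}(x))$ worst-case time per point. By Lemma 3.3, the filter uses $\tilde O(s+d)$ words.

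Within one group, $\sum_ih_i=O(L)$. Indeed, while all labels agree, the $j$-th member has score $1/j$. The first different label has score $1$. Afterwards, the $2\times2$ Gram determinant is an integer between $1$ and $n^2\Delta^2$, and each score equals
$$1-\frac{\det_{\rm old}}{\det_{\rm new}}\le\ln\frac{\det_{\rm new}}{\det_{\rm old}}.$$
These terms telescope. Item $i$ survives with probability at most $\hat\tau_i/\eta$, so each group produces $\tilde O(1/\varepsilon^2)$ survivors in expectation.

The number of groups is at most the number of open cells plus $\sum_i\min(1,R_i^{2\beta}/\lambda)$. For $\nu\le1$ this equals $\Psi$. Lemma 3.3 and Markov's inequality prove part (a).

For $\nu>1$ we have $\min(1,R^2/\lambda)\le\pi(R)+\pi(R)^{1/\nu}\lambda^{1/\nu-1}$. By Hölder's inequality, the number of groups is at most
$$\Psi+\Psi^{1/\nu}(n/\lambda)^{1-1/\nu}.$$
REDUCE spends $\tilde O(d^{2q}/\varepsilon^4)$ time per survivor. There are at most $n$ survivors, which gives the second bound in the minimum. For the first, set $E=d^{2q}/\varepsilon^6$. With probability $0.999$, REDUCE takes $\tilde O(E)$ time per group on average. By the weighted AM–GM inequality,
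$$E\,s^{1/\nu}(n/\lambda)^{1-1/\nu}\le n+sE^\nu\lambda^{1-\nu}.$$
Lemma 3.2 gives the size and space bounds. The failure probabilities sum to less than $0.01$. □

## F Small Regularization

*Proof of Theorem 1.3(a).* By Theorem 1.2(a), we may assume $q\in\{1,2\}$. Let $B'=\lceil Dd^{2q}/\varepsilon^6\rceil$, and let $B\ge B'$ be a sufficiently large polynomial in $d/\varepsilon$, depending on $\delta$. Form groups as in FILTER, but with capacity $\min(B,\lceil\lambda/R^{2\nu}\rceil)$. Store each group until it is full or the stream ends. This takes $\tilde O(sBd)$ words.

At most $\Psi$ groups end with fewer than $B$ members. Send all their items to REDUCE, at a total cost of $\tilde O(s\cdot\mathrm{poly}(d/\varepsilon))$.

For a group of $B$ items, consider the matrix $V$ of Lemma E.1 with $j=q$, without forming it. Let $V'$ consist of $B'$ uniformly sampled rows. For each row $v_i$ of $V$, put
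$$\hat h_i=\min\big(1,\ v_i^\top(V'^\top V')^+v_i\big)$$
if $v_i$ is in the row span of $V'$, and $\hat h_i=1$ otherwise. Theorem 1 of Cohen et al. (2015) gives $\hat h_i\ge h_i$ and $\mathbb E\sum_i\hat h_i\le2B(D+1)/B'$.

In $\mathrm{poly}(d/\varepsilon)\le B$ time we prepare $O(L)$ random linear functionals of $v_i$. One is a Gaussian vector in the null space of $V'$, which tests membership in the row span. The others form a Johnson–Lindenstrauss sketch of $((V'^\top V')^+)^{1/2}v_i$. With high probability, their values determine every $\hat h_i$ within a factor of two.

Each functional is a polynomial of degree at most $q$ in $x_i$, plus a multiple of $y_i$. For $q=1$, it costs $O(\mathrm{nnz}(x_i))$ to evaluate. For $q=2$, evaluating it on the whole group reduces to multiplying a $B\times d$ matrix by a $d\times d$ matrix. This takes $O(Bd^{1+\delta})$ time once $B\ge d^{C(\delta)}$ (Lotti & Romani, 1983).

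Now run Step 4 of FILTER with $\hat\tau_i$ equal to $CL$ times the estimate of $\hat h_i$. These tosses are safe by Lemma E.1. The group yields $\tilde O(BD/(B'\varepsilon^2))$ survivors in expectation, and REDUCE handles that many in $\tilde O(B)$ time. Summing over groups and applying Markov's inequality and Lemma 3.2 proves the claim. □

*Proof of Theorem 1.3(b).* Take a 3-uniform hypergraph with edge set $\mathcal E$ on $N$ vertices, where $N$ is a power of two. Let $d=\binom N2$. For each clique $U$ of size $h-3$, define $z^U\in\{0,1\}^d$ by setting $z^U_{ab}=1$ exactly when $a,b\notin U$ and $U\cup\{a,b\}$ is a clique. The cubic
$$P(z)=\sum_{\{a,b,c\}\in\mathcal E}z_{ab}z_{bc}z_{ac}$$
is nonzero at $z^U$ if and only if $U$ extends to an $h$-clique. Call such a vector a *witness*.

Put $\gamma=\lceil(h+2\nu+1)/(2\nu-6)\rceil$, $\rho=N^{-\gamma}$, and $\lambda=\rho^6/N^4$. The input consists of the points $\rho z^U$, padded with zero vectors to $n=N^{h-3}$ points. All labels are zero. Building it takes $O(N^{h-1})$ time, and $\lambda\ge n^{-C_\nu}$ for a constant independent of $h$.

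*The effective dimension is small.* The input has diameter at most $R=\rho N\le1$, and $nR^{2\nu}/\lambda\le1$ by the choice of $\gamma$. Lemma C.2, Fact A.1(2), and (1) give $s=\tilde O(d^q)$.

*A coreset contains a witness if one exists.* Let
$$f(x)=P(x)\int_1^2e^{-u\|x\|^2}\,du.$$
The Hilbert space of $e^{-u\|x-x'\|^2}$ has the orthonormal basis $\sqrt{(2u)^{|\alpha|}/\alpha!}\;x^\alpha e^{-u\|x\|^2}$. In that space, $P(x)e^{-u\|x\|^2}$ has squared norm $|\mathcal E|/(2u)^3$. The mixing density is bounded below on $[1,2]$, so $\|f\|^2=O(N^3)$.

The function $f$ vanishes at all non-witnesses. Any weighted subset without a witness therefore has $F_w(f,0)=\lambda\|f\|^2=O(\rho^6/N)$. If a witness exists, then $F(f,0)\ge e^{-4}\rho^6$. For large $N$, such a subset is not a $\frac12$-coreset.

Run the supposed algorithm and evaluate $P$ on its output. This decides the clique problem in time
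$$\tilde O\big(N^{h-1}+N^{h-2\delta}+N^{C'}\big),$$
where $C'$ does not depend on $h$. Taking $h>C'+4$ contradicts the hypothesis. □

## G Projection-Cost Preservation

*Proof of Theorem 1.4.* Let $\Sigma=\sum_i\phi(x_i)\phi(x_i)^\top$, let $P_*$ be an optimal projection, and let $\lambda_*=\mathrm{OPT}/k$. For $\lambda\ge\lambda_*$ we have $\mathrm{ed}(K)\le k+\mathrm{OPT}/\lambda\le2k$. Let $\lambda_1\in[\lambda_*,2\lambda_*)$ be the first guess $2^j\lambda_0$ that is at least $\lambda_*$. There are $O(L)$ guesses up to $\lambda_1$. We run the algorithms with zero labels and with $\eta/4$ in place of $\eta$.

*The case $\nu\le1$.* Run FILTER. Whenever $\Psi$ exceeds the bound of Lemma 3.3 for $s=2k+1$, double $\lambda$ and restart on the remaining stream with fresh randomness. Keep all earlier survivors. If the guess $\lambda_1$ is reached, then with probability $0.999$ it is the last. Each phase has $\tilde O(k)$ groups, which gives the size, space, and time bounds.

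*The case $\nu>1$.* Send every item to REDUCE. Fix its capacity at the threshold in the proof of Lemma 3.2 for $s=2k+1$. After $\Theta(L)$ consecutive failures, double $\lambda$ instead of $m$. Apply Lemma B.2 at $\lambda_1$. The proof of Lemma 3.2 then shows that, with probability $0.997$, the guess never exceeds $\lambda_1$ and the stated bounds hold.

*Correctness.* Let $u_i=(\Sigma+\lambda_*I)^{-1/2}\phi(x_i)$, and let $u_i'=\|(I-P_*)\phi(x_i)\|/\sqrt{\mathrm{OPT}}$. Then $\sum_iu_i'^2=1$. On the range of $I-P_*$, the eigenvalues of $\Sigma+\lambda_*I$ are at most $2\,\mathrm{OPT}$. Hence $u_i'^2\le2\|u_i\|^2$.

Since $\lambda\le2\lambda_*$, the safety arguments in Appendices D and E lose at most a factor of two. So every toss has $w_i\|u_i\|^2\le\eta/2$. Apply Lemma B.1 to both the vectors $u_i$ and the scalars $u_i'$. For $E=\sum_i(w_i-1)\phi(x_i)\phi(x_i)^\top$, we obtain
$$-\varepsilon(\Sigma+\lambda_*I)\preceq E\preceq\varepsilon(\Sigma+\lambda_*I),\qquad|\mathrm{tr}\,(I-P_*)E|\le\varepsilon\,\mathrm{OPT}.$$

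Given $P$, let $Z$ project onto the sum of the ranges of $P$ and $P_*$. Then
$$I-P=(I-P_*)+(Z-P)-(Z-P_*).$$
The projection $Z-P$ has rank at most $k$ and is dominated by $I-P$. Therefore
$$|\mathrm{tr}\,(Z-P)E|\le\varepsilon\,(\mathrm{cost}(P)+k\lambda_*)\le2\varepsilon\,\mathrm{cost}(P).$$
In the same way, $|\mathrm{tr}\,(Z-P_*)E|\le2\varepsilon\,\mathrm{OPT}$. The error in the cost of $P$ is thus $|\mathrm{tr}\,(I-P)E|\le5\varepsilon\,\mathrm{cost}(P)$. Rescaling $\varepsilon$ completes the proof. □
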